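# Split Epigraph Sampler: Optimal Query Complexity for Sampling from Nonsmooth Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many evaluations of individual terms are needed to sample from a Gaussian prior reweighted by a sum of $n$ nonsmooth convex terms. If the prior has precision $\alpha$ and the vector formed by the terms is $\Lambda$-Lipschitz, our Split Epigraph Sampler (SES) needs $\tilde O(1+\Lambda/\sqrt\alpha)$ passes over the terms. The bound holds from a cold start, is independent of the dimension and is polylogarithmic in the accuracy. We prove a matching lower bound for all randomized first-order algorithms in high dimension, whenever $\Lambda\ge\sqrt\alpha$. For $n$ losses with Lipschitz constant one and a standard prior, the cost drops from $\tilde O(n^2)$ to $\tilde O(n^{3/2})$ evaluations. We also sample logistic regression posteriors with condition number $\kappa$ in $\tilde O(\sqrt\kappa)$ passes, and total variation posteriors on bounded degree graphs in nearly linear time.

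## 1 Introduction

The cost of a learning algorithm is often measured by the number of passes it makes over the data. For minimizing a finite sum of convex losses, this number is well understood. Consider $n$ convex $L$-Lipschitz losses plus a quadratic regularizer of strength $\alpha$. The stochastic subgradient method reaches constant additive error after $O(n^2L^2/\alpha)$ evaluations of individual losses. Methods that exploit the finiteness of the sum need only $\tilde O(n+n^{3/2}L/\sqrt\alpha)$ evaluations, and the smaller of the two bounds is optimal [23].

Bayesian inference and the exponential mechanism of differential privacy require a sample from the associated Gibbs distribution. For this task, Gopi, Lee and Liu [9] obtained the counterpart of the first bound, namely $\tilde O(n^2L^2/\alpha)$ evaluations. Samplers that exploit a finite sum [11], and samplers with accelerated rates [24], are available for smooth potentials, with bounds that grow with the dimension. To our knowledge, it has remained open whether the finite-sum structure accelerates nonsmooth sampling, and what the optimal cost is.

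We study the problem

$$\text{Sample from}\quad \pi(x)\propto\exp\Big(-\frac\alpha2\|x-m\|^2-\sum_{i=1}^n f_i(x)\Big),\qquad x\in\mathbb R^d, \tag{1}$$

where $\alpha>0$ and $m$ are known and the $f_i$ are convex. A *query* returns the value and a subgradient of one term at one point. A *pass* is $n$ queries. We measure the size of the terms by constants $\Lambda_i>0$ such that

$$\sum_{i=1}^n\frac{(f_i(x)-f_i(x'))^2}{\Lambda_i^2}\le\|x-x'\|^2\qquad\text{for all }x,x'. \tag{2}$$

When all $\Lambda_i$ equal $\Lambda$, this says that $(f_1,\dots,f_n):\mathbb R^d\to\mathbb R^n$ is $\Lambda$-Lipschitz. We show that the complexity of (1) is governed by

$$S:=\sum_{i=1}^n\max\{1,\Lambda_i/\sqrt\alpha\}.$$

## 2 Contributions

⋄ **A splitting with one slack variable per term.** SES attaches to each $f_i$ a scalar variable that stays close to the graph of $f_i$. A particle moves in the enlarged space along explicit trajectories. At Poisson times it queries one term and may bounce. The method needs no smoothing, proximity operator or collision detection.

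*Remarks:* One auxiliary variable per factor is a classical device in slice sampling [5], and a single epigraph variable is used in [10]. Factorwise bounces come from the local bouncy particle sampler [2], harmonic trajectories appear in the Boomerang sampler [1], and the Rayleigh bounce is that of [15]. The rates proved for the usual bouncy particle sampler in [13] deteriorate with the dimension. Our rate comes from running the bounces in the lifted space, with a suitable penalty and capped bounce rates.

⋄ **Optimal complexity.** SES reaches Kullback-Leibler (KL) divergence $\varepsilon$ with $O(S\log^{7/2}(2S/\varepsilon))$ expected queries, starting from the prior (Corollary 2). Every algorithm needs $\min\{d,S\}/20$ expected queries, even for constant accuracy (Theorem 3). The complexity of (1) under (2) is therefore $\tilde\Theta(S)$ when $d\ge S$, for every choice of $\Lambda_1,\dots,\Lambda_n$. Table 1 lists three consequences.

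**Table 1.** Number of queries, up to logarithmic factors.

| Terms | Bound of [9] | SES | Section |
|---|---|---|---|
| each $f_i$ is $L$-Lipschitz | $n^2L^2/\alpha$ | $n+n^{3/2}L/\sqrt\alpha$ | 5.1 |
| linear model, design $A$ with unit rows, $1$-Lipschitz losses | $n^2/\alpha$ | $n+n\Vert A\Vert_{\rm op}/\sqrt\alpha$ | 5.2 |
| total variation with weight $\lambda$ on a graph with $n$ edges | $n^2\lambda^2/\alpha$ | $n+n\lambda\sqrt{\deg_{\max}/\alpha}$ | 5.3 |

*Remarks:* The high-accuracy samplers of [8, 4] also depend quadratically on the size of the subgradients. The gain in the first row cannot be obtained by treating $\sum_i f_i$ as a single function. That function is only $nL$-Lipschitz, so Theorem 3 with one term forces order $nL/\sqrt\alpha$ full passes in high dimension. SES uses about $\sqrt n$ times fewer.

⋄ **Analysis.** Our main result, Theorem 1, bounds the KL divergence after one round by a difference of squared Wasserstein distances plus a multiple of the entropy lost in that round.

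*Remarks:* Inequalities of this form were developed for Langevin algorithms in [6], and for potentials split into many nonsmooth terms in [20]. Like these works, we treat the entropy and each convex term separately. In their setting every step leaves an error quadratic in the Lipschitz constants. Two further steps of our proof are due to Lu [12], who studied kinetic Langevin dynamics: pairing the velocity with the Brenier displacement, and bounding the resulting quadratic form by the entropy of the velocity. See [16, 17] for ideal randomized Hamiltonian Monte Carlo. These three works concern dynamics driven by the exact full gradient. The additional difficulty here is to control random single-term bounces far from equilibrium (Lemmas 5–7).

## 3 Technical Preliminaries

### 3.1 Assumptions and normalization

**Assumption 1** (Convexity and oracle). Each $f_i:\mathbb R^d\to\mathbb R$ is convex. A query $(i,x)$ returns $f_i(x)$ and $g_i(x)$, where $g_i$ is a Borel selection of $\partial f_i$.

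**Assumption 2** (Joint Lipschitz continuity). Inequality (2) holds with known constants $\Lambda_i$.

The substitution $x\mapsto\sqrt\alpha(x-m)$ turns $\Lambda_i$ into $\Lambda_i/\sqrt\alpha$, and increasing the $\Lambda_i$ preserves (2). Outside Section 5 we therefore assume

$$\alpha=1,\qquad m=0,\qquad \Lambda_i\ge1,\qquad S=\sum_i\Lambda_i\ge n .$$

Assumption 2 gives $\|g_i(x)\|\le\Lambda_i$ everywhere. At almost every $x$ all the $f_i$ are differentiable, and there

$$\sum_i\langle g_i(x),u\rangle^2/\Lambda_i^2\le\|u\|^2\qquad\text{for all }u\in\mathbb R^d. \tag{3}$$

Along any $C^1$ curve, $t\mapsto f_i(x_t)$ is locally Lipschitz. By the subgradient inequality, its derivative equals $\langle g_i(x_t),\dot x_t\rangle$ wherever it exists. We write $t^\pm=\max\{\pm t,0\}$.

### 3.2 KL divergence

We use the chain rule for $\mathrm{KL}(P|Q)=\int\log\frac{dP}{dQ}\,dP$ and the Donsker–Varadhan inequality

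$$\int\chi\,dP\le \mathrm{KL}(P|Q)+\log\int e^\chi dQ\qquad(\chi\in L^1(P)). \tag{4}$$

Moreover, $\mathrm{KL}(P|Q)$ is the supremum of $\int\chi\,dP-\log\int e^\chi dQ$ over bounded measurable $\chi$.

### 3.3 Wasserstein distance and Brenier map

Let $W$ be the Wasserstein distance of order two. If $Q$ has a $1$-strongly convex potential, then each coordinate has variance at most one under $Q$, and Talagrand's inequality holds [21]:

$$W^2(P,Q)\le2\,\mathrm{KL}(P|Q). \tag{5}$$

Let $\rho,\Pi$ be probability densities with finite second moments. By Brenier's theorem [21], there is a convex function $\Phi$ such that $T=\nabla\Phi$ transports $\rho$ optimally to $\Pi$. Write $\nabla T$ for the Alexandrov Hessian of $\Phi$. It coincides almost everywhere with the density of the absolutely continuous part of the distributional Hessian [7]. McCann [14] proved that

$$\rho(z)=\Pi(T(z))\det\nabla T(z)\qquad\text{for }\rho\text{-almost every }z. \tag{6}$$

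## 4 The SES Algorithm and its Complexity

### 4.1 The algorithm

Fix $B\ge4$ and put $\theta=e^{-B/2}$. Define

$$h(a)=\begin{cases}a^2/(2B),&|a|\le B,\\ |a|-B/2,&|a|>B,\end{cases}\qquad \varphi(a)=a+h(a),\qquad \zeta(da)\propto e^{-h(a)}da .$$

The penalty $\varphi$ is convex, satisfies $0\le\varphi'\le2$, and has $\varphi'=0$ on $(-\infty,-B]$. For $z=(x,s)\in\mathbb R^d\times\mathbb R^n$, set

$$a_i(z)=f_i(x)-\Lambda_is_i,\qquad H_0(z)=\tfrac12\|x\|^2+\sum_i\Lambda_is_i,\qquad H=H_0+\sum_i\varphi(a_i).$$

Each $a_i$ is convex, with subgradient $N_i(z)=(g_i(x),-\Lambda_ie_i)$. We have $\Lambda_i\le\|N_i\|\le\sqrt2\Lambda_i$, and we write $\hat N_i=N_i/\|N_i\|$.

The lifted target is $\Pi\propto e^{-H}$. Since

$$H(z)=\tfrac12\|x\|^2+\sum_if_i(x)+\sum_ih(a_i(z)),$$

under $\Pi$ the variable $x$ has law $\pi$, and the $a_i$ are i.i.d. with law $\zeta$ and independent of $x$.

The particle has a velocity $V=(v,p)\in\mathbb R^d\times\mathbb R^n$. Between queries it follows the Hamiltonian flow of $H_0$, which has a closed form:

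$$\dot x=v,\qquad\dot v=-x,\qquad \dot s_i=p_i,\qquad\dot p_i=-\Lambda_i . \tag{7}$$

**Algorithm 1: Split Epigraph Sampler (SES).** Draw $x^0\sim\mathcal N(0,I_d)$. For $k=0,1,2,\dots$ perform the following round.

1. Set $x=x^k$. For each $i$, draw $a_i\sim\zeta$, query $f_i(x)$ and set $s_i=(f_i(x)-a_i)/\Lambda_i$.
2. Draw $V\sim\mathcal N(0,I_{d+n})$ and an exponential time $\tau$ of mean $2$. Give term $i$ a Poisson clock of rate $\gamma_i=3\sqrt B\,\Lambda_i$.
3. Follow (7) until time $\tau$. Whenever clock $i$ rings:
   - Query term $i$ at the current $x$ and compute $b_i=\varphi'(a_i(z))\langle N_i(z),V\rangle$.
   - With probability $\min\{1,b_i^+/\gamma_i\}$, *bounce*: draw $R$ with density $re^{-r^2/2}$ on $(0,\infty)$ and set $V\leftarrow V-(\langle\hat N_i,V\rangle+R)\hat N_i$.
4. Let $x^{k+1}$ be the value of $x$ at time $\tau$.

All draws are independent. A round makes $n+6\sqrt B\,S$ queries in expectation.

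### 4.2 Main theorem

Let $\nu_k$ be the law of $x^k$. Let $\rho_k^0$ and $\rho_k$ be the laws of $z$ at times $0$ and $\tau$ of round $k$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and suppose that $\mathrm{KL}(\nu_k|\pi)<\infty$. Then

$$\Delta_k:=\mathrm{KL}(\nu_k|\pi)-\mathrm{KL}(\nu_{k+1}|\pi)+6\sqrt B\,S\theta$$

is nonnegative, and

$$\mathrm{KL}(\nu_{k+1}|\pi)\le\tfrac18\big[W^2(\rho_k^0,\Pi)-W^2(\rho_k,\Pi)\big]+650B^2\Delta_k+3n\theta. \tag{8}$$

*Proof outline.* The complete proof is in Appendices A and B.

First, the entropy in phase space increases by at most $6\sqrt BS\theta$ during a round (Lemma 5). Hence $\Delta_k$ bounds the conditional entropies of the final velocity and slack variables.

Second, term $i$ exerts a mean force $-\bar c_i(z)N_i(z)$ with $\bar c_i\ge0$. The errors $\bar c_i-\varphi'(a_i)$ of all $n$ terms are controlled together by the entropy of the velocity, thanks to (3) (Lemma 6).

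Finally, we test the balance of forces against the Brenier displacement from $\rho_k$ to $\Pi$ (Lemma 8). The sign of $\bar c_i$ allows us to use the convexity of $a_i$, and the curvature of $\varphi$ absorbs the errors (Lemma 7). ∎

### 4.3 Link with Hamiltonian dynamics

The following interpretation is not used in the proofs. Without the cap on the bounce probability, the dynamics would preserve $\Pi\otimes\mathcal N(0,I)$, as the Hamiltonian flow of $H$ does. Unlike that flow, random bounces create friction in the directions in which they act. In the original space these directions are the $g_i(x)$, and the friction slows $x$ down.

In the lifted space they are the normals $N_i$ to the graph of $x\mapsto(f_i(x)/\Lambda_i)_i$, so motion along this graph is undamped. By (2), lifting to the graph stretches distances by at most $\sqrt2$. A trajectory of constant duration can then make progress in every direction, and it costs $\tilde O(S)$ queries.

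### 4.4 Explicit complexity and matching lower bound

**Corollary 2** (Upper bound). Under Assumptions 1 and 2,

$$\mathrm{KL}(\nu_{k+1}|\pi)\le\Big(1-\frac1{1301B^2}\Big)\mathrm{KL}(\nu_k|\pi)+6\sqrt B\,S\theta. \tag{9}$$

For $\varepsilon\in(0,1)$, the choices $B=4\log(S/\varepsilon)+52$ and $k=\lceil1301B^3\rceil$ give $\mathrm{KL}(\nu_k|\pi)\le\varepsilon$. The expected total number of queries is $O(S\log^{7/2}(2S/\varepsilon))$.

**Theorem 3** (Lower bound). Fix $d$, $n$ and $\Lambda_1,\dots,\Lambda_n\ge1$. Suppose that a randomized algorithm has output law within total variation distance $1/10$ of $\pi$ on every instance satisfying Assumptions 1 and 2. Then on some such instance it makes at least $\min\{d,S\}/20$ queries in expectation.

By Pinsker's inequality, the two bounds differ by a factor $O(\log^{7/2}(2S))$ when $d\ge S$.

## 5 Applications

We return to a general precision $\alpha$. Running times are expected numbers of real arithmetic operations, where elementary functions and one-dimensional random draws have unit cost.

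The flow (7) acts on each position and velocity pair separately. A pair can thus be stored with a time stamp and advanced only when it is read. If $f_i$ depends on $d_i$ coordinates, a ring of clock $i$ costs one query and $O(d_i+1)$ further operations.

### 5.1 Sums of Lipschitz losses

If $f_i$ is $L_i$-Lipschitz, then (2) holds with $\Lambda_i=L_i^{2/3}(\sum_jL_j^{2/3})^{1/2}$, because $\sum_iL_i^2/\Lambda_i^2=1$. SES makes

$$\tilde O\Big(n+\alpha^{-1/2}\big(\textstyle\sum_iL_i^{2/3}\big)^{3/2}\Big)$$

queries. For $L_i=L$ this is $\tilde O(n+n^{3/2}L/\sqrt\alpha)$, which equals the finite-sum optimization bound of Section 1. When $nL^2\ge\alpha$, the number of passes is the square root of that in [9].

Our optimality claim concerns the class defined by (2). For the smaller class in which every term is $L$-Lipschitz, with $L\ge\sqrt\alpha$ and $d$ large, Theorem 3 yields only $\Omega(nL/\sqrt\alpha)$. We leave open whether the remaining factor $\sqrt n$ is necessary for that class.

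### 5.2 Generalized linear models

Let $f_i(x)=\ell_i(\langle A_i,x\rangle)$, where $A_i$ is row $i$ of a matrix $A$ and $\ell_i$ is convex and $1$-Lipschitz. This covers the hinge, quantile, Huber and logistic losses, as well as $\ell_1$ penalties. Inequality (2) holds with $\Lambda_i=\|A\|_{\rm op}$. SES therefore makes $\tilde O(1+\|A\|_{\rm op}/\sqrt\alpha)$ passes and runs in time

$$\tilde O\big(d+(n+\mathrm{nnz}(A))(1+\|A\|_{\rm op}/\sqrt\alpha)\big).$$

For logistic regression the condition number is $\kappa=1+\|A\|_{\rm op}^2/(4\alpha)$, so $\tilde O(\sqrt\kappa)$ passes suffice from a cold start. For comparison, the bounds of [24], which apply to all smooth strongly log-concave targets, are $\tilde O(\sqrt\kappa\,d^{1/4})$ from a warm start and $\tilde O(\kappa^{6/7}d^{1/4})$ including initialization. A subpolynomial dependence on $d$ is obtained in [19] for well-conditioned targets, with unrestricted computation between queries.

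### 5.3 Total variation posteriors on graphs

Consider a graph with $d$ vertices and edge set $E$, and an observed signal $m$ with noise variance $\sigma^2=1/\alpha$. The posterior associated with total variation denoising [22] is (1) with $f_{uv}(x)=\lambda|x_u-x_v|$ for $uv\in E$. For every $w\in\mathbb R^d$, the Cauchy–Schwarz inequality gives

$$\sum_{uv\in E}\frac{(w_u-w_v)^2}{\deg u+\deg v}\le\sum_{uv\in E}\Big(\frac{w_u^2}{\deg u}+\frac{w_v^2}{\deg v}\Big)\le\|w\|^2 .$$

Hence (2) holds with $\Lambda_{uv}=\lambda\sqrt{\deg u+\deg v}$, and SES runs in time

$$\tilde O\Big(d+|E|+\lambda\sigma\sum_{uv\in E}\sqrt{\deg u+\deg v}\Big).$$

On bounded degree graphs, including pixel grids, this is nearly linear for every fixed value of $\lambda\sigma$.

# Appendix

## A Lemmas for the Main Theorem

Fix a round $k$ with $\mathrm{KL}(\nu_k|\pi)<\infty$. By (5), $\nu_k$ has a finite second moment. Let $\omega_t=(Z_t,V_t)$ be the state at time $t$, and let $(Z,V)=\omega_\tau$. Write $\rho^0,\rho$ for the laws of $Z_0,Z$, and $\bar\rho^0,\bar\rho$ for those of $\omega_0,\omega_\tau$. Put $\bar\Pi=\Pi\otimes\mathcal N(0,I)$. Steps 1 and 2 draw $(s,V)$ from its conditional law given $x$ under $\bar\Pi$, so

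$$\mathrm{KL}(\bar\rho^0|\bar\Pi)=\mathrm{KL}(\nu_k|\pi).$$

For a state $(z,V)$, define

$$y_i=\langle\hat N_i,V\rangle,\qquad\beta_i=\frac{\varphi'(a_i)\|N_i\|}{\gamma_i}\le\frac1{\sqrt B}\le\frac12,\qquad r_i=\gamma_i\min\{1,\beta_iy_i^+\}.$$

Then $b_i=\gamma_i\beta_iy_i$, and $r_i$ is the rate of bounces of type $i$. Since $\mathbb ER=\sqrt{\pi/2}$, these bounces change $V$ at mean rate $-c_iN_i$, where

$$c_i(z,V)=\frac{r_i\,(y_i+\sqrt{\pi/2})}{\|N_i\|}\ge0 .$$

We set $F(z,V)=\nabla H_0(z)+\sum_ic_iN_i$. We will twice use the bound

$$e^{-(1/\beta+t)^2/2}\le\theta e^{-t/\beta}\qquad(0<\beta\le B^{-1/2},\ t\ge0). \tag{10}$$

**Lemma 4.** We have $\mathbb E[(1+\tau)\sup_{t\le\tau}\|\omega_t\|^2]<\infty$. Moreover, for every smooth $\psi:\mathbb R^{d+n}\to\mathbb R$ with bounded Hessian,

$$\mathbb E\big[\langle F(Z,V),\nabla\psi(Z)\rangle-\langle V,\nabla^2\psi(Z)V\rangle\big]=\tfrac14\big(\mathbb E\psi(Z_0)-\mathbb E\psi(Z)\big). \tag{11}$$

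*Proof.* The quantity $(\|x\|^2+\|V\|^2)^{1/2}$ grows at rate at most $S$ under (7), and by at most $R$ at a bounce. Also $\|\dot s\|\le\|V\|$. The time $\tau$, the number of rings and the Rayleigh variables attached to the rings have all moments and are independent of $\omega_0$. This proves the first claim.

The process has bounded jump rates. Let $\mathcal L$ be its generator. For $\chi_1=\psi(z)$ and $\chi_2=\langle V,\nabla\psi(z)\rangle$,

$$\mathcal L\chi_1=\chi_2,\qquad\mathcal L\chi_2=\langle V,\nabla^2\psi\,V\rangle-\langle F,\nabla\psi\rangle .$$

All these functions grow at most quadratically, so Dynkin's formula applies. As $\tau$ is an independent exponential time of mean $2$,

$$\mathbb E\chi_j(\omega_\tau)-\mathbb E\chi_j(\omega_0)=\mathbb E\int_0^\tau\mathcal L\chi_j(\omega_t)\,dt=2\,\mathbb E\mathcal L\chi_j(\omega_\tau).$$

Finally $\mathbb E\chi_2(\omega_0)=0$, because $V_0$ is centered and independent of $Z_0$. Combining the cases $j=1$ and $j=2$ gives (11). ∎

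The cap on the bounce rate can be active with high probability from a cold start, so it cannot be dismissed as a rare event. The next lemma shows that the capped bounces pay for the entropy that the cap creates.

**Lemma 5.** $\mathrm{KL}(\bar\rho|\bar\Pi)\le\mathrm{KL}(\nu_k|\pi)+6\sqrt B\,S\theta$.

*Proof.* Let $q_i=(\beta_iy_i-1)^+$, so that $r_i(1+q_i)=b_i^+$. Write $b^{\rm out}=\sum_ib_i^+$ and $b^{\rm in}=\sum_ib_i^-$. To a path with bounces of types $i_j$ at times $t_j\le\tau$, assign the weight

$$\Omega=\exp\Big(\sum_j\big(q_{i_j}(\omega_{t_j-})-\theta\big)-\int_0^\tau\sum_i(r_iq_i)(\omega_t)\,dt\Big).$$

Let $Q$ be the law of the path when $\omega_0\sim\bar\Pi$. We claim that

$$\mathbb E_Q[\Omega\,\chi(\omega_\tau)]\le\int\chi\,d\bar\Pi\qquad\text{for all measurable }\chi\ge0. \tag{12}$$

Let $\Psi_t$ be the flow (7), and define the nonnegative kernels

$$\mathcal R(\omega,\cdot)=\int_0^\infty\exp\Big(-\int_0^t(\tfrac12+b^{\rm out})(\Psi_u\omega)\,du\Big)\delta_{\Psi_t\omega}\,dt,\qquad\mathcal J(\omega,\cdot)=\sum_ir_ie^{q_i-\theta}K_i(\omega,\cdot).$$

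Here $K_i(\omega,\cdot)$ is the law of the state after a bounce of type $i$. Decomposing according to the number of bounces shows that the left side of (12) is the integral of $\chi$ against $\frac12\sum_{j\ge0}\bar\Pi\mathcal R(\mathcal J\mathcal R)^j$.

*Flights.* The flow preserves Lebesgue measure and $H_0+\|V\|^2/2$. It changes $\sum_i\varphi(a_i)$ at rate $\sum_ib_i$. Therefore

$$\bar\Pi(\Psi_{-t}\omega)=\bar\Pi(\omega)\exp\Big(\int_0^t(b^{\rm out}-b^{\rm in})(\Psi_{-u}\omega)\,du\Big).$$

It follows that the density of $\big((\frac12+b^{\rm in})\bar\Pi\big)\mathcal R$ at $\omega$ is

$$\bar\Pi(\omega)\int_0^\infty(\tfrac12+b^{\rm in})(\Psi_{-t}\omega)\exp\Big(-\int_0^t(\tfrac12+b^{\rm in})(\Psi_{-u}\omega)\,du\Big)dt=\bar\Pi(\omega). \tag{13}$$

*Bounces.* Fix $i$, $z$ and the component of $V$ orthogonal to $\hat N_i$. A bounce of type $i$ changes none of these. Given them, $y=y_i$ is standard Gaussian under $\bar\Pi$. If $\beta=\beta_i$ vanishes, there is no bounce. Otherwise, we use

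$$\min\{1,\beta y^+\}e^{(\beta y-1)^+}\le\beta y^++e^{(\beta y-1)^+}-1$$

and (10) to obtain

$$\mathbb E_y[r_ie^{q_i}]\le\frac{\gamma_i}{\sqrt{2\pi}}\Big(\beta+\theta\int_0^\infty(e^{\beta t}-1)e^{-t/\beta}dt\Big)=\frac{\gamma_i}{\sqrt{2\pi}}\Big(\beta+\frac{\theta\beta^3}{1-\beta^2}\Big)\le\frac{\gamma_i\beta e^{\theta}}{\sqrt{2\pi}}.$$

The new normal velocity $-R$ has density $y^-e^{-y^2/2}$. The weighted measure after the bounce thus has density at most $\gamma_i\beta y^-=b_i^-$ with respect to the standard Gaussian. Summing over $i$ gives

$$\bar\Pi\mathcal J\le b^{\rm in}\,\bar\Pi. \tag{14}$$

The partial sums $\mu_l=\frac12\sum_{j<l}\bar\Pi\mathcal R(\mathcal J\mathcal R)^j$ satisfy $\mu_0=0$ and $\mu_{l+1}=(\frac12\bar\Pi+\mu_l\mathcal J)\mathcal R$. By (13), (14) and induction, $\mu_l\le\bar\Pi$ for all $l$. This proves (12).

Now let $P$ be the law of the actual path. It differs from $Q$ only in its initial law, so $\mathrm{KL}(P|Q)=\mathrm{KL}(\nu_k|\pi)$. The integral in $\log\Omega$ is the compensator of $\sum_jq_{i_j}(\omega_{t_j-})$. Both are $P$-integrable by Lemma 4, since $q_i\le\|V\|$. Hence

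$$\mathbb E_P\log\Omega=-\theta\,\mathbb E_P[\text{number of bounces}]\ge-2\theta\sum_i\gamma_i=-6\sqrt B\,S\theta .$$

For bounded $\chi$, apply (4) to $\chi(\omega_\tau)+\log\Omega$ and use (12):

$$\int\chi\,d\bar\rho-6\sqrt B\,S\theta\le\mathrm{KL}(\nu_k|\pi)+\log\int e^\chi d\bar\Pi .$$

Taking the supremum over $\chi$ proves the lemma. ∎

In particular, $\rho$ has a density. Define

$$D(z)=\mathrm{KL}\big(\mathrm{Law}(V\mid Z=z)\,\big|\,\mathcal N(0,I)\big),\qquad\bar c_i(z)=\mathbb E[c_i\mid Z=z],\qquad\delta_i(z)=\bar c_i(z)-\varphi'(a_i(z)).$$

**Lemma 6.** For $\rho$-almost every $z$,

$$\sum_i\delta_i(z)^2\le648B\,D(z)+2n\theta^2 .$$

*Proof.* Fix $z$ at which (3) holds. For $\xi=(u,w)\in\mathbb R^d\times\mathbb R^n$, the bound $\|N_i\|\ge\Lambda_i$ gives

$$\sum_i\langle\hat N_i,\xi\rangle^2\le\sum_i\big(\langle g_i,u\rangle/\Lambda_i-w_i\big)^2\le2\|\xi\|^2. \tag{15}$$

Let $\beta=\beta_i$. The function $y\mapsto\min\{1,\beta y^+\}(y+\sqrt{\pi/2})$ is $3$-Lipschitz, and $\gamma_i/\|N_i\|\le3\sqrt B$. Thus $c_i$ is a $9\sqrt B$-Lipschitz function of $y_i$.

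For a standard Gaussian $y$, we have $\mathbb E[\beta y^+(y+\sqrt{\pi/2})]=\beta$. When $\beta>0$, inequality (10) shows that the cap lowers this mean by at most

$$\frac\theta{\sqrt{2\pi}}\int_0^\infty\beta t\Big(\frac1\beta+t+\sqrt{\tfrac\pi2}\Big)e^{-t/\beta}dt=\frac\theta{\sqrt{2\pi}}\Big(\beta^2+2\beta^4+\sqrt{\tfrac\pi2}\,\beta^3\Big)\le\frac{\theta\beta}2 .$$

Since $\gamma_i\beta/\|N_i\|=\varphi'(a_i)\le2$, we obtain $|\mathbb Ec_i(z,G)-\varphi'(a_i)|\le\theta$ for $G\sim\mathcal N(0,I)$.

By (5), the conditional law of $V$ can be coupled with $G$ so that $\mathbb E\|V-G\|^2\le2D(z)$. Under this coupling,

$$\delta_i^2\le2\theta^2+162B\,\mathbb E\langle\hat N_i,V-G\rangle^2 .$$

Summing over $i$ and using (15) proves the lemma. ∎

**Lemma 7.** Let $a,a'\in\mathbb R$ and $c\ge0$, with $c=0$ if $a\le-B$. Put $\delta=c-\varphi'(a)$. Then

$$c(a-a')\ge\varphi(a)-\varphi(a')-B\delta^2-2(a-B)^+-\tfrac12\big((|a'|-B)^+\big)^2 .$$

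*Proof.* Let $\hat a=Bh'(a)$ and $\hat a'=Bh'(a')$. These are the projections of $a$ and $a'$ onto $[-B,B]$. We have

$$c(a-a')-\varphi(a)+\varphi(a')=\big[h(a')-h(a)-h'(a)(a'-a)\big]+\delta(\hat a-\hat a')+\delta(a-\hat a)-\delta(a'-\hat a').$$

As $h$ is convex and $1/B$-smooth, the bracket is at least $\frac B2(h'(a)-h'(a'))^2=(\hat a-\hat a')^2/(2B)$. The first two terms together are therefore at least $-B\delta^2/2$.

The third term vanishes for $|a|\le B$. It also vanishes for $a<-B$, because then $\delta=0$. For $a>B$ it is at least $-2(a-B)$, because $\delta\ge-2$.

The last term is at least $-\delta^2/2-((|a'|-B)^+)^2/2$. We conclude using $(B+1)/2\le B$. ∎

**Lemma 8.** Let $T=\nabla\Phi$ be the Brenier map from $\rho$ to $\Pi$. Then

$$\mathbb E\big[\langle F(Z,V),Z-T(Z)\rangle+\langle V,(\nabla T(Z)-I)V\rangle\big]\le\tfrac18\big[W^2(\rho^0,\Pi)-W^2(\rho,\Pi)\big].$$

*Proof.* Given $Z_0$, $\tau$ and the event that no clock rings, $Z$ is Gaussian with covariance $\mathrm{diag}(\sin^2\tau\,I_d,\ \tau^2I_n)$. Hence $\rho$ has full support, and the convex function $\Phi$ is finite everywhere. On an extension of the probability space, choose $Y\sim\rho^0$ with $\mathbb E\|Y-T(Z)\|^2=W^2(\rho^0,\Pi)$.

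First let $\tilde\Phi$ be any smooth convex function with bounded Hessian. Put $\tilde T=\nabla\tilde\Phi$ and $\psi=\frac12\|\cdot\|^2-\tilde\Phi$. Convexity gives

$$\psi(Y)-\psi(Z)\le\tfrac12\|Y-\tilde T(Z)\|^2-\tfrac12\|Z-\tilde T(Z)\|^2 .$$

Together with (11), this yields

$$\mathbb E\big[\langle F,Z-\tilde T(Z)\rangle+\langle V,(\nabla\tilde T(Z)-I)V\rangle\big]\le\tfrac18\,\mathbb E\big[\|Y-\tilde T(Z)\|^2-\|Z-\tilde T(Z)\|^2\big]. \tag{16}$$

Inequality (16) is preserved under limits in which $\tilde T$ converges in $L^2(\rho)$ and $\nabla\tilde T$ converges almost everywhere. Indeed, $F$, $V$, $Y$ and $Z$ are square integrable, and Fatou's lemma applies to the nonnegative term $\langle V,\nabla\tilde T\,V\rangle$. We take two such limits.

For large $M$, the function $\Phi_M(z)=\inf_{z'}\{\Phi(z')+M\|z-z'\|\}$ is finite, convex and $M$-Lipschitz. Its mollifications are smooth and convex, with bounded Hessians. Their gradients converge boundedly almost everywhere to $\nabla\Phi_M$. By the differentiation theorem for Radon measures, their Hessians converge almost everywhere to the Alexandrov Hessian of $\Phi_M$. So (16) holds for $\Phi_M$.

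If $\Phi$ is differentiable at $z$ and $\|T(z)\|<M$, then all subgradients of $\Phi$ near $z$ have norm less than $M$, so $\Phi_M=\Phi$ near $z$. At almost every point, the gradient and Hessian of $\Phi_M$ thus equal $T$ and $\nabla T$ for all large $M$. It also follows that $\|\nabla\Phi_M\|\le\|T\|$ almost everywhere, and $T\in L^2(\rho)$. Letting $M\to\infty$ gives (16) for $T$, which is the claim. ∎

## B Proof of Theorem 1

Let $X$ be the $x$-component of $Z$, and set

$$\mathcal V=\mathbb ED(Z),\qquad\mathcal A=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}((a_i(Z))_i\mid X)\,\big|\,\zeta^{\otimes n}\big).$$

For fixed $x$, the map $s\mapsto(a_i)_i$ is a bijection. The chain rule therefore gives

$$\mathrm{KL}(\rho|\Pi)=\mathrm{KL}(\nu_{k+1}|\pi)+\mathcal A,\qquad \mathrm{KL}(\bar\rho|\bar\Pi)=\mathrm{KL}(\rho|\Pi)+\mathcal V .$$

By Lemma 5,

$$0\le\mathcal A+\mathcal V\le\Delta_k. \tag{17}$$

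We now bound the integrand of Lemma 8 from below, conditionally on $Z=z$. By (6), $\nabla T(z)$ is positive definite for $\rho$-almost every $z$. Apply (4) to the function $\frac12\langle V,(I-\nabla T)V\rangle$, whose exponential has Gaussian mean $(\det\nabla T)^{-1/2}$. Using (6) again, we obtain

$$\mathbb E[\langle V,(\nabla T-I)V\rangle\mid Z=z]\ge\log\det\nabla T-2D(z)=\log\frac{\rho(z)}{\Pi(z)}-H(z)+H(T(z))-2D(z). \tag{18}$$

Write $a_i=a_i(z)$ and $a_i'=a_i(T(z))$. The functions $H_0$ and $a_i(\cdot)$ are convex and $\bar c_i\ge0$, so

$$\mathbb E[\langle F,z-T(z)\rangle\mid Z=z]\ge H_0(z)-H_0(T(z))+\sum_i\bar c_i\,(a_i-a_i').$$

If $a_i\le-B$, then $\beta_i=0$ and $\bar c_i=0$. Lemma 7 thus applies to every term and gives

$$\mathbb E[\langle F,z-T(z)\rangle\mid Z=z]\ge H(z)-H(T(z))-\sum_i\Big[B\delta_i^2+2(a_i-B)^++\tfrac12\big((|a_i'|-B)^+\big)^2\Big]. \tag{19}$$

The values of $H$ cancel when (18) and (19) are added. Integrating the sum and applying Lemma 8, we get

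$$\mathrm{KL}(\rho|\Pi)\le\tfrac18\big[W^2(\rho^0,\Pi)-W^2(\rho,\Pi)\big]+2\mathcal V+\mathbb E\sum_i\Big[B\delta_i^2+2(a_i-B)^++\tfrac12\big((|a_i'|-B)^+\big)^2\Big]. \tag{20}$$

It remains to bound the three sums. Since $h(a)\le a^2/(2B)$, the normalizing constant of $\zeta$ is at least $\sqrt{2\pi B}\ge5$. The density of $\zeta$ at $\pm(B+t)$ is then at most $\theta e^{-t}/5$ for $t\ge0$. Consequently,

$$\int\big((|a|-B)^+\big)^2d\zeta\le\theta,\qquad\int e^{(a-B)^+/2}d\zeta\le1+\theta/5 .$$

The three sums are bounded as follows.

- By Lemma 6, the first has mean at most $648B^2\mathcal V+2Bn\theta^2$.
- By (4), applied conditionally on $X$ to $\frac12\sum_i(a_i-B)^+$, the second has mean at most $4\mathcal A+4n\theta/5$.
- Each $a_i'$ has law $\zeta$, because $T(Z)\sim\Pi$. The third thus has mean at most $n\theta/2$.

For $B\ge4$ we have $2B\theta\le1.1$. The terms of (20) after the Wasserstein difference are therefore at most $650B^2(\mathcal A+\mathcal V)+3n\theta$. Inequality (8) follows from (17) and $\mathrm{KL}(\nu_{k+1}|\pi)\le\mathrm{KL}(\rho|\Pi)$. ∎

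## C Proof of Corollary 2

Write $\mathcal K_k=\mathrm{KL}(\nu_k|\pi)$. The function $f=\sum_if_i$ is $S$-Lipschitz. With $G\sim\mathcal N(0,I)$, Gaussian concentration gives

$$\mathcal K_0=\log\mathbb Ee^{-(f(G)-\mathbb Ef(G))}\le S^2/2 .$$

By Theorem 1 and induction, every $\mathcal K_k$ is finite.

Couple $X\sim\nu_k$ and $X'\sim\pi$ optimally, and lift both as in Step 1 with the same variables $a_i$. This gives a coupling of $\rho_k^0$ and $\Pi$. By (2) and (5),

$$W^2(\rho_k^0,\Pi)\le\mathbb E\Big[\|X-X'\|^2+\sum_i\frac{(f_i(X)-f_i(X'))^2}{\Lambda_i^2}\Big]\le2W^2(\nu_k,\pi)\le4\mathcal K_k .$$

Put $M=650B^2$ and $\eta=6\sqrt BS\theta$, and note that $\eta\ge3n\theta$. Theorem 1 gives

$$\mathcal K_{k+1}\le\tfrac12\mathcal K_k+M(\mathcal K_k-\mathcal K_{k+1}+\eta)+\eta .$$

Rearranging,

$$\mathcal K_{k+1}\le\Big(1-\frac1{2M+2}\Big)\mathcal K_k+\eta .$$

Since $2M+2\le1301B^2$, this proves (9). Iterating it,

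$$\mathcal K_k\le\tfrac12S^2e^{-k/(1301B^2)}+7806\,B^{5/2}Se^{-B/2}.$$

For the stated $B$ and $k$, the first term is at most $S^2e^{-B}/2\le\varepsilon/2$. Since $B^{5/2}e^{-B/4}\le26$ for all $B>0$, the second is at most $7806\cdot26\,e^{-13}\varepsilon\le\varepsilon/2$. The expected number of queries is $k(n+6\sqrt BS)=O(SB^{7/2})$. ∎

## D Proof of Theorem 3

We adapt the hidden-sign construction from nonsmooth optimization [18, 3]. The idea is that one sample reveals most of the signs, whereas one query reveals few.

*The instances.* Choose integers $0\le k_i\le\max\{1,\lfloor\Lambda_i/2\rfloor\}$ whose sum $K$ is as large as possible subject to $K\le d$. Since $\max\{1,\lfloor\Lambda_i/2\rfloor\}\ge\Lambda_i/4$, we have $K\ge\min\{d,S\}/4$. Take disjoint sets of coordinates $I_i$ of sizes $k_i$ and independent uniform signs $\xi_j$. Define

$$f_i(x)=\Lambda_i\max_{j\in I_i}\xi_jx_j,$$

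with $f_i=0$ if $k_i=0$. These functions are convex. They satisfy (2) because the sets $I_i$ are disjoint.

*What a sample reveals.* Fix the signs, let $x\sim\pi$ and let $j\in I_i$. We claim that $\mathbb P(\xi_jx_j<0)\ge4/5$.

If $k_i=1$, then $\xi_jx_j\sim\mathcal N(-\Lambda_i,1)$, and the claim follows from $\Lambda_i\ge1$. If $k_i\ge2$, integration by parts and symmetry within $I_i$ give

$$\mathbb E[\xi_jx_j]=-\mathbb E[\xi_j\partial_jf_i(x)]=-\Lambda_i/k_i\le-2 .$$

The variance is at most one, so Cantelli's inequality gives the claim.

Let $C(x)$ count the indices $j\in\bigcup_iI_i$ with $\xi_jx_j<0$. Since $0\le C\le K$, the output $\hat x$ of the algorithm satisfies

$$\mathbb E\,C(\hat x)\ge\big(\tfrac45-\tfrac1{10}\big)K. \tag{21}$$

*What a query reveals.* On a query $(i,x)$ with $k_i\ge1$, the oracle scans $I_i$ in order of decreasing $|x_j|$, breaking ties by index. It stops at the first $j$ with $\xi_jx_j\ge0$, which attains the maximum. If there is no such index, it has scanned all of $I_i$, and it takes the first maximizer $j$. It returns $f_i(x)$ and $\Lambda_i\xi_je_j$. This is a Borel subgradient selection, and the answer is determined by the query and the scanned signs.

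Reveal all scanned signs to the algorithm. Given the history, the unrevealed signs remain independent and uniform. Each newly revealed sign ends the scan with probability at least $1/2$. A query therefore reveals at most two new signs in conditional expectation.

Let $J$ be the total number of queries and $U$ the total number of revealed signs. Then $\mathbb EU\le2\,\mathbb EJ$. Each unrevealed sign satisfies $\xi_j\hat x_j<0$ with conditional probability at most $1/2$. Hence

$$\mathbb E\,C(\hat x)\le\mathbb EU+\tfrac12(K-\mathbb EU)\le\tfrac K2+\mathbb EJ .$$

Comparing with (21) gives $\mathbb EJ\ge K/5\ge\min\{d,S\}/20$. This is an average over the signs, so the bound holds for at least one choice of them. ∎
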